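\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,times}
\usepackage[margin=2.2cm]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\ox}{\otimes}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\ketbra}[2]{|#1\rangle\!\langle#2|}
\newcommand{\proj}[1]{\ketbra{#1}{#1}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\sR}{\mathscr{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\rn}{\rho^{\ox n}}

\begin{document}

\title{\textbf{Asymptotic Equipartition for Virtual Quantum Markov Chains}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

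\begin{abstract}
In a virtual quantum Markov chain, a lost subsystem can be restored at the level of expectation values by quasiprobability sampling. For every finite-dimensional virtual quantum Markov chain, we determine how the optimal quasiprobability overhead grows with the number of copies. For each fixed trace-norm error in $(0,1)$, the exponential growth rate is the same single-letter quantity, defined by complex interpolation. It is additive, obeys data processing on the two outer systems, and vanishes exactly on quantum Markov chains. We also find the exact rate when the error is exponentially small. The key estimate is a dimension-free convergence rate for interpolation norms at a trace-norm endpoint. It gives finite-size bounds, and an algorithm that computes the rate of a rational input state to accuracy $\delta$ in time polynomial in the input length and $1/\delta$. The theory applies to every cost norm that dominates the trace norm and is multiplicative together with its dual. For the negativity, it yields an entanglement measure that is additive, monogamous, asymptotically continuous and computable in polynomial time in the same sense. We also show that the exact virtual non-Markovianity is not additive, correcting an earlier claim.
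\end{abstract}

\section{Introduction}

A state $\rho_{ABC}$ is a quantum Markov chain if some channel from $B$ to $BC$ turns $\rho_{AB}$ into $\rho_{ABC}$. One additive quantity organizes the theory of these states. The conditional mutual information $I(A:C|B)$ vanishes exactly on them~\cite{HJPW}, and it bounds the error of approximate recovery for all other states~\cite{FR}.

Chen, Zhu, He, Jing and Wang~\cite{VQMC} allowed the recovery map $\sR_{B\to BC}$ to be any Hermitian-preserving and trace-preserving (HPTP) map. The states that can be recovered in this way are the \emph{virtual quantum Markov chains} (VQMCs). An HPTP map is simulated by sampling channels and reweighting the outcomes with signs~\cite{TBG}. The least total weight is the diamond norm~\cite[Theorem~3]{RTG}, and the number of samples used scales with its square. The price of recovery with error $\eps$ is therefore
\begin{equation}\label{eq:nu}
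\nu^\eps(\rho)=\log\min\big\{\|\sR\|_\diamond \;:\; \sR_{B\to BC}\text{ is HPTP},\ \|\sR(\rho_{AB})-\rho_{ABC}\|_1\le\eps\big\}.
\end{equation}
Here $\eps$ is the largest bias allowed on observables of norm one. The useful range is $\eps<1$, since always answering zero has bias at most one. The quantity $\nu=\nu^0$ is the \emph{virtual non-Markovianity} of~\cite{VQMC}.

Which quantity plays the role of the conditional mutual information for virtual recovery? Chen et al.\ showed that $I(A:C|B)$ does not decide whether a state is a VQMC, and they asked for an entropic characterization of approximate virtual recovery. Liu, Lin and Xu~\cite{LLX} bounded the one-copy approximate overhead by singular values, and found that $I(A:C|B)$ does not determine it. In information theory, the relevant entropy is identified by taking many copies and allowing an error, as in the asymptotic equipartition property~\cite{TCR}. Limits of this kind have been defined for quasiprobability simulation~\cite{Piv}. However, the equipartition theorems of~\cite{TCR,FFF} compare positive operators. A virtual map works by cancellation among exponentially large terms, and discarding an atypical event can destroy the cancellation.

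In this paper, we evaluate this limit for every finite-dimensional VQMC. Complex interpolation between the trace norm and the cost of virtual recovery gives an additive family $V_\theta(\rho)$, $0<\theta\le1$. Each member is an optimization over holomorphic families of operators on a single copy. With $V=\lim_{\theta\to0}V_\theta$, we prove that for all $0<\eps<1$ and $n\ge1$,
\begin{equation}\label{eq:main}
\big|\nu^\eps(\rn)-nV(\rho)\big|\le C_\eps\max\{1,\nu(\rho)\}\,n^{127/128},
\end{equation}
where $C_\eps$ depends only on $\eps$ (cf.~Theorem~\ref{thm:aep}). In particular, a strong converse holds: at a rate below $V$, no fixed bias smaller than one can be maintained. The family $V_\theta$ also gives the exact rate for exponentially small errors, as R\'enyi entropies do in data compression (cf.~Theorem~\ref{thm:exp}).

The rate $V$ is an additive and faithful measure of the non-Markovianity of a VQMC. For rational inputs it can be computed to inverse-polynomial accuracy in polynomial time (cf.~Sec.~\ref{sec:prop}). It equals $\log3$ for the W state, and is strictly smaller than $\nu$ for almost all generalized W states. Our proofs use only two norms and their behavior under tensor products, so they also apply to the negativity. There they give an efficiently computable entanglement measure that is additive, monogamous and asymptotically continuous (cf.~Sec.~\ref{sec:ent}).

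The closest work in method is that of George, Berta and Tomamichel~\cite{GBT}. They interpolate a different pair of norms to define a R\'enyi conditional mutual information, and compare real with complex interpolation on tensor powers to obtain an exponent for state redistribution. The same comparison underlies our Theorem~\ref{thm:exp}. Their endpoint derivative is the known quantity $I(A:C|B)$. We have no closed form for ours, and our main technical contribution is to control the endpoint without one (cf.~Theorem~\ref{thm:end} and Proposition~\ref{prop:test}).

\section{Interpolated virtual non-Markovianity}\label{sec:int}

All Hilbert spaces are finite-dimensional, logarithms are natural, and identity maps are suppressed. We write $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$ for the trace, Hilbert--Schmidt and operator norms. We first isolate the properties of virtual recovery that the proofs need.

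\begin{definition}[Cost]
A \emph{cost} is a norm $c$ on a complex linear space $\cE$ of operators on a Hilbert space, such that $c(X)\ge\|X\|_1$. For a linear functional $K$ on $\cE$, let $\|K\|$ and $c^*(K)$ be the norms dual to $\|\cdot\|_1$ and $c$. For a state $\rho\in\cE$, put
\[
c^\eps(\rho)=\min\{c(Y): Y\in\cE,\ \|Y-\rho\|_1\le\eps\}.
\]
A cost $\tilde c$ on $\cE\ox\cE'$ is a \emph{product} of $c$ and $c'$ if, for all $X,X',K,K'$,
\begin{equation}\label{eq:prod}
\tilde c(X\ox X')\le c(X)\,c'(X'),\qquad \tilde c^{\,*}(K\ox K')\le c^*(K)\,c'^*(K').
\end{equation}
A \emph{multiplicative cost} is a sequence of costs on $\cE^{\ox n}$, $n\geq 1$, all denoted by $c$, in which the cost on $m+n$ copies is a product of those on $m$ and $n$ copies.
\end{definition}

The condition on $c^*$ is the analogue of the polar assumption in~\cite{FFF}. The trace norm itself satisfies~\eqref{eq:prod}, because by the Hahn--Banach theorem each $K$ has the form $\tr(O\,\cdot)$ with $\|O\|_\infty=\|K\|$.

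The \emph{recovery cost} of a state $\rho=\rho_{ABC}$ is given by
\begin{equation}
\cE=\{\sR(\rho_{AB}):\sR_{B\to BC}\text{ linear}\},\qquad c(X)=\min\{\|\sR\|_\diamond:\sR\text{ linear},\ \sR(\rho_{AB})=X\}.
\end{equation}
The state is a VQMC exactly when $\rho\in\cE$~\cite[Remark~1]{VQMC}.

\begin{proposition}\label{prop:cost}
The recovery cost of $\rho\ox\rho'$ is a product of the recovery costs of $\rho$ and $\rho'$. For a VQMC $\rho$ and $0\le\eps\le1$,
\begin{equation}\label{eq:tp}
c^\eps(\rho)\le e^{\nu^\eps(\rho)}\le 2c^{\eps/2}(\rho)+1\le4c^{\eps/2}(\rho).
\end{equation}
\end{proposition}

\begin{proof}
Product maps span all linear maps, so the space belonging to $\rho\ox\rho'$ is $\cE\ox\cE'$. The first inequality in~\eqref{eq:prod} holds because the diamond norm is multiplicative. For the second, recall that $\|\sR\|_\diamond$ is the maximum of $|\tr O(\mathrm{id}\ox\sR)(Z)|$ over $\|O\|_\infty\le1$ and $\|Z\|_1\le1$. The dual unit ball is thus the convex hull of the functionals $\sR\mapsto\tr O(\mathrm{id}\ox\sR)(Z)$, and a tensor product of two of these has the same form. Now $c^*(K)\le1$ says precisely that $\sR\mapsto K(\sR(\rho_{AB}))$ lies in this ball, which proves the claim.

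The first inequality in~\eqref{eq:tp} is immediate, and the last follows from $c^{\eps/2}(\rho)\ge1/2$. For the middle one, let $\sR$ attain $c^{\eps/2}(\rho)$. Averaging it with $X\mapsto\sR(X^\dagger)^\dagger$ makes it Hermitian-preserving and increases neither its norm nor its error. Fix a state $\tau_{BC}$ and set $\sR'(X)=\sR(X)+(\tr X-\tr\sR(X))\tau$. This map is HPTP and has norm at most $2\|\sR\|_\diamond+1$. On $\rho_{AB}$ the added term is $\tr_{BC}[\rho-\sR(\rho_{AB})]\ox\tau$, whose trace norm is at most $\eps/2$.
\end{proof}

We now interpolate between $\|\cdot\|_1$ and a cost $c$. Call a function on the strip $0\le\re z\le1$ \emph{admissible} if it is bounded, continuous, and holomorphic in the interior. An admissible $F$ with values in $\cE$ is \emph{contractive} if $\|F(it)\|_1\le1$ and $c(F(1+it))\le1$ for all real $t$. An admissible $G$ with values in the dual space is \emph{contractive} if $\|G(it)\|\le1$ and $c^*(G(1+it))\le1$.

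\begin{definition}[Interpolated overhead]
For $X\in\cE$ and $0<\theta<1$, let
\[
N_\theta(X)=\inf\{\lambda>0: X=\lambda F(\theta)\text{ for some contractive }F\},
\]
and let $N_1=c$. For a state $\rho\in\cE$, define
\begin{equation}
V_\theta(\rho)=\frac1\theta\log N_\theta(\rho),\qquad V(\rho)=\inf_{0<\theta\le1}V_\theta(\rho).
\end{equation}
For the recovery cost of a VQMC, we call $V(\rho)$ the \emph{asymptotic virtual non-Markovianity}.
\end{definition}

The norm $N_\theta$ is Calder\'on's complex interpolation norm. Let $\omega_\theta$ be harmonic measure at $\theta$, a probability measure on the two edges of the strip. We use three standard facts~\cite[Sec.~4.1, Lemma~4.3.2 and Corollary~4.5.2]{BL}. For admissible $F$ and $0<\theta<1$,
\begin{align}
N_\theta(F(\theta))&\le\sup_t\|F(it)\|_1^{1-\theta}\ \sup_t c(F(1+it))^\theta,\label{eq:three}\\
N_\theta(F(\theta))&\le\int_{\re z=0}\|F\|_1\,d\omega_\theta+\int_{\re z=1}c(F)\,d\omega_\theta,\label{eq:poisson}\\
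N_\theta(X)&=\sup\{|G(\theta)(X)|:G\text{ contractive}\}.\label{eq:dual}
\end{align}
A constant $F$ in~\eqref{eq:three} gives $N_\theta(X)\le\|X\|_1^{1-\theta}c(X)^\theta$.

\begin{proposition}\label{prop:basic}
For any cost and any state $\rho\in\cE$, the function $\theta\mapsto V_\theta(\rho)$ is nonnegative and nondecreasing on $(0,1]$. For a product of two costs, $V_\theta(\rho\ox\rho')=V_\theta(\rho)+V_\theta(\rho')$, and the same holds for $V$.
\end{proposition}

\begin{proof}
The constant function $G=\tr$ shows that $V_\theta\ge0$. Let $\theta<s\le1$ and let $G$ be contractive. Its vertical translates are contractive too, so
\begin{equation}\label{eq:line}
|G(it)(\rho)|\le1,\qquad |G(s+it)(\rho)|\le N_s(\rho).
\end{equation}
The three-lines theorem gives $|G(\theta)(\rho)|\le N_s(\rho)^{\theta/s}$, and hence $V_\theta\le V_s$. By~\eqref{eq:prod}, tensor products $F\ox F'$ and $G\ox G'$ of contractive functions are contractive. The former give subadditivity, and the latter give superadditivity through~\eqref{eq:dual}. At $\theta=1$, use~\eqref{eq:prod} directly. The statement for $V$ follows as $\theta\to0$.
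\end{proof}

The next theorem says how fast $V_\theta$ approaches $V$. It involves neither the dimension nor the spectrum of $\rho$.

\begin{theorem}\label{thm:end}
Let $c$ be any cost, let $\rho\in\cE$ be a state, and put $L=\max\{1,\log c(\rho)\}$. For all $0<\theta\le1$,
\begin{equation}\label{eq:end}
0\le V_\theta(\rho)-V(\rho)\le2L\,(L\theta)^{1/127}.
\end{equation}
\end{theorem}

The idea is to take a nearly optimal $F$ for a very small parameter and correct it so that it passes through a multiple of $\rho$ at a larger parameter. The correction costs a constant times the fluctuation of $F$ at the larger scale, while the fluctuations at all smaller scales are saved. At some scale, the saving must nearly cover the cost.

\begin{proof}
The map $w=\tan(\pi z/2)$ sends the open strip conformally onto the half-plane $\re w>0$, and we regard functions of $z$ as functions of $w$. The left edge becomes $\{it:|t|<1\}$ and the right edge becomes $\{it:|t|>1\}\cup\{\infty\}$. The point $\theta$ becomes $x=\tan(\pi\theta/2)$, and $\omega_\theta$ becomes $P_x(t)\,dt$ with $P_x(t)=x/(\pi(x^2+t^2))$.

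Put $\beta=1/127$ and $x_2=1/(100L)$. We prove~\eqref{eq:end} at a parameter $\theta_1$. If $L\theta_1\ge1/200$, the right-hand side exceeds $L\geq V_{\theta_1}$ and there is nothing to prove. Otherwise the corresponding point satisfies $x_1\le2\theta_1<x_2$. Take $0<\theta_0<\theta_1$, with corresponding point $x_0$, and put $v=V_{\theta_0}+\theta_0\le2L$. There is a contractive $F$ with $F(x_0)=e^{-\theta_0v}\rho$. Since $c\geq\|\cdot\|_1$, we have $\|F\|_1\le1$ everywhere. Write $f=\tr F$.

\smallskip\noindent\emph{Step 1: measuring the fluctuations.}
Sarason's factorization theorem~\cite[Theorem~4]{Sar} states that a bounded holomorphic function $F$ with square matrix values can be written as $F=F_1F_2$, where $F_1,F_2$ are bounded and holomorphic and $\|F_1\|_2^2=\|F_2\|_2^2=\|F\|_1$ almost everywhere on the boundary. In our case $\|F_1\|_2,\|F_2\|_2\le1$ everywhere. We have
\[
\|F_1(x_0)+F_2(x_0)^\dagger\|_2^2\ge4\re\tr F(x_0)=4e^{-\theta_0v}.
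\]
Let $M$ be $F_1(x_0)+F_2(x_0)^\dagger$ divided by its Hilbert--Schmidt norm, and define
\[
a=F_1-M,\qquad b=F_2-M^\dagger,\qquad p=2-\re\tr M^\dagger F_1-\re\tr MF_2 .
\]
The function $p$ is bounded and harmonic, and
\begin{equation}\label{eq:p}
\|a\|_2^2+\|b\|_2^2\le2p,\qquad 1-\re f=p-\re\tr ab,\qquad p(x_0)\le2-2e^{-\theta_0v/2}\le\theta_0v .
\end{equation}
Let $\sigma=MM^\dagger$, which is a state, and $\ell=\|a\|_2+\|b\|_2$, so that $\ell^2\le4p$. From $F-\sigma=aF_2+Mb$ we get $\|F-\sigma\|_1\le\ell$. Evaluating at $x_0$ shows that
\[
\eta:=\|\rho-\sigma\|_1\le\theta_0v+2\sqrt{\theta_0v},
\]
which tends to zero with $\theta_0$. For $x>0$, put $q_x(t)=x^2/(x^2+t^2)$ and
\begin{equation}\label{eq:gJ}
g(x)=\frac{p(x)}x=\frac1\pi\int\frac{p(it)\,dt}{x^2+t^2},\qquad
J(x)=\int q_x(t)\,p(it)\,P_x(t)\,dt=-\frac{x^2}2g'(x).
\end{equation}
The function $g$ is nonnegative and nonincreasing. Since $x_0\ge\pi\theta_0/2$, we have
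\begin{equation}\label{eq:gbound}
g(x)\le\tfrac2\pi v\quad\text{and}\quad J(x)\le p(x)\le2Lx\qquad(x\ge x_0).
\end{equation}

\smallskip\noindent\emph{Step 2: a second-order bound on the trace norm.}
We claim that at almost every boundary point, and for every $k\in\mathbb C$,
\begin{equation}\label{eq:second}
\|F-k(F-f\sigma)\|_1\le1+(8|k|^2+10|k|)\,p .
\end{equation}
Let $U$ be unitary, and put $T=U-I$ and $\xi=\|UF_1-F_2^\dagger\|_2$. Then
\[
\re\tr UF\le1-\xi^2/2,\qquad \zeta:=\|TM\|_2=\|T^\dagger M\|_2\le\xi+\ell .
\]
The operator $F-f\sigma=aM^\dagger+Mb+ab+(1-f)\sigma$ is traceless, and $|1-f|\le\ell$. The Cauchy--Schwarz inequality therefore gives
\[
|\tr U(F-f\sigma)|=|\tr T(F-f\sigma)|\le\zeta\ell+2\|a\|_2\|b\|_2+\ell\zeta\le2\xi\ell+\tfrac52\ell^2 .
\]
It follows that
\[
\re\tr U\big(F-k(F-f\sigma)\big)\le1-\tfrac12\xi^2+2|k|\xi\ell+\tfrac52|k|\ell^2\le1+\big(2|k|^2+\tfrac52|k|\big)\ell^2 .
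\]
Maximizing over $U$ and using $\ell^2\le4p$ proves~\eqref{eq:second}.

\smallskip\noindent\emph{Step 3: moving the interpolation point.}
Fix $x\in[x_1,x_2]$, with parameter $\theta\le x$, and define
\[
k=\Big(\frac{2x}{x+w}\Big)^2e^{-L(z-\theta)},\qquad \widetilde F=F-k\,(F-f\rho).
\]
Then $\widetilde F$ is admissible, takes values in $\cE$, and satisfies $\widetilde F(x)=f(x)\rho$. On the left edge $|k|\le5q_x\le5$, so~\eqref{eq:second} gives $\|\widetilde F\|_1\le1+250q_xp+5\eta$. On the right edge $|k|\le5x^2e^{-L}$ and $c(F-f\rho)\le2e^L$, so $c(\widetilde F)\le1+10x^2$. By~\eqref{eq:poisson},
\begin{equation}\label{eq:moved}
|f(x)|\,N_\theta(\rho)\le1+250J(x)+10x^2+5\eta .
\end{equation}
Next, apply the Poisson formula to $(2x/(x+w))^2\tr ab$. Since $|\tr ab|\le p$, it gives $|\tr a(x)b(x)|\le4J(x)$. By~\eqref{eq:p} and~\eqref{eq:gbound},
\[
1-|f(x)|\le y:=p(x)+4J(x)\le10Lx\le\tfrac1{10}.
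\]
Thus $-\log|f(x)|\le y+y^2$, and taking logarithms in~\eqref{eq:moved} yields
\[
\theta V_\theta\le p(x)+254J(x)+110L^2x^2+5\eta .
\]
We have $\theta\ge\frac2\pi(x-x^3/3)$ and $V_{\theta_1}\le V_\theta\le L$. Dividing by $x$ and using~\eqref{eq:gJ}, we obtain
\begin{equation}\label{eq:ode}
\tfrac2\pi V_{\theta_1}\le g(x)-127\,xg'(x)+111L^2x+5\eta/x\qquad(x_1\le x\le x_2).
\end{equation}

\smallskip\noindent\emph{Step 4: integrating over scales.}
Let $u(x)=\frac2\pi V_{\theta_1}-g(x)$. Inequality~\eqref{eq:ode} says that
\[
(x^{-\beta}u)'\ge-\beta\big(111L^2x^{-\beta}+5\eta x^{-\beta-2}\big).
\]
Integrating from $x_1$ to $x_2$, and using $111\beta/(1-\beta)<1$, gives
\[
u(x_1)\le(x_1/x_2)^\beta\big(u(x_2)+L^2x_2\big)+5\eta/x_1 .
\]
Here $u(x_2)\le\frac2\pi L$, and $u(x_1)\ge\frac2\pi(V_{\theta_1}-v)$ by~\eqref{eq:gbound}. Now let $\theta_0\to0$, so that $v\to V$ and $\eta\to0$. We conclude that
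\[
V_{\theta_1}-V\le\big(1+\tfrac\pi{200}\big)L\,(200L\theta_1)^\beta\le2L(L\theta_1)^\beta .\qedhere
\]
\end{proof}

\begin{remark}
Haagerup and Pisier~\cite{HP} used the factorization in Step~1 to study the complex convexity of the trace class. Step~4 is a form of Widman's hole-filling argument from elliptic regularity~\cite{Wid}. The factors $F_1,F_2$ and the state $\sigma$ are used only for estimates, and $\widetilde F$ is a linear combination of $F$ and $\rho$. This is why the proof works for an arbitrary subspace $\cE$, as virtual recovery requires.
\end{remark}

\section{Asymptotic virtual recovery}\label{sec:aep}

To bound the overhead from below, we need a test that is nearly certain on $\rn$ and small on every cheap operator. A contour integral produces one.

\begin{proposition}\label{prop:test}
Let $c$ be a multiplicative cost, $\rho\in\cE$ a state, and $L=\max\{1,\log c(\rho)\}$. For every $n\ge1$ and $0<\eta<1/4$, there is a functional $K$ on $\cE^{\ox n}$ with
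\begin{equation}
\|K\|\le1,\qquad\re K(\rn)\ge1-4\eta,\qquad
\log c^*(K)\le-nV(\rho)+\frac{16\log(1/\eta)}{\eta}\,L\,n^{127/128}.
\end{equation}
\end{proposition}

\begin{proof}
Put $s=n^{-127/128}/L$. Theorem~\ref{thm:end} gives
\begin{equation}\label{eq:s}
ns\,(V_s-V)\le2 .
\end{equation}
Let $\theta=\eta s/16$ and $\Delta=\theta^{-1}\log(1/\eta)$. For a contractive $G$, set $H(z)=e^{-nVz}G(z)^{\ox n}$ and $h(z)=H(z)(\rn)$. By~\eqref{eq:dual} and $V_\theta\ge V$, we can choose $G$ so that $h(\theta)$ is real and at least $1-\eta$. By~\eqref{eq:prod}, \eqref{eq:line} and~\eqref{eq:s},
\[
\|H(it)\|\le1,\qquad c^*(H(1+it))\le e^{-nV},\qquad|h(s+it)|\le e^2 .
\]
Let $Q(z)=\theta/(\pi(\theta^2-z^2))$. Then $Q(it)$ is a probability density. For $y>\theta$ we have $|\theta^2-(y+it)^2|\ge(y-\theta)^2+t^2$, so $\int|Q(y+it)|\,dt\le\theta/(y-\theta)$. Define
\[
K_0=\int H(it)\,Q(it)\,\big(1-e^{\Delta(it-\theta)}\big)\,dt .
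\]
Since $e^{-\Delta\theta}=\eta$, we have $\|K_0\|\le1+\eta$.

The factor $1-e^{\Delta(z-\theta)}$ cancels the pole of $Q$ at $\theta$, and the integrand decays like $t^{-2}$ across the strip. We may therefore move the contour to $\re z=1$, which gives
\[
c^*(K_0)\le e^{-nV}(1+e^\Delta)\frac\theta{1-\theta}\le e^{\Delta-nV}.
\]
On the other hand, the residue theorem gives
\[
\int h(it)Q(it)\,dt=h(\theta)+\int h(s+it)Q(s+it)\,dt,
\]
and the last integral has modulus at most $e^2\theta/(s-\theta)\le\eta$. Hence $\re K_0(\rn)\ge1-3\eta$. The functional $K=K_0/(1+\eta)$ has all the stated properties.
\end{proof}

\begin{theorem}[Asymptotic equipartition]\label{thm:aep}
For each $0<\eps<1$ there is a constant $C_\eps$ with the following property. For every multiplicative cost, every state $\rho\in\cE$ and every $n\ge1$,
\begin{equation}\label{eq:aep}
\big|\log c^\eps(\rn)-nV(\rho)\big|\le C_\eps\max\{1,\log c(\rho)\}\,n^{127/128}.
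\end{equation}
Moreover, every VQMC satisfies~\eqref{eq:main}, and in particular $\lim_n\frac1n\nu^\eps(\rn)=V(\rho)$.
\end{theorem}

\begin{proof}
For the upper bound, let $0<\theta<1$ and $\lambda>e^{n\theta V_\theta}$. By Proposition~\ref{prop:basic}, $\rn=\lambda F(\theta)$ for a contractive $F$. For every real $y$, the Poisson formula gives
\[
\rn=\lambda\int e^{y(z-\theta)}F(z)\,d\omega_\theta(z).
\]
Let $Y$ be the contribution of the right edge. Then $\|\rn-Y\|_1\le\lambda e^{-y\theta}$ and $c(Y)\le\lambda e^{y(1-\theta)}$. Choosing $y$ with $\lambda e^{-y\theta}=\eps$ and letting $\lambda$ decrease to $e^{n\theta V_\theta}$, we find
\begin{equation}\label{eq:ach}
\log c^\eps(\rn)\le nV_\theta+\frac{1-\theta}\theta\log\frac1\eps .
\end{equation}
This also holds trivially at $\theta=1$. Taking $\theta=s$ as in~\eqref{eq:s} bounds the right-hand side by $nV+(2+\log(1/\eps))Ln^{127/128}$.

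For the lower bound, take $K$ from Proposition~\ref{prop:test} with $\eta=(1-\eps)/8$. Whenever $\|Y-\rn\|_1\le\eps$,
\[
c^*(K)\,c(Y)\ge\re K(Y)\ge1-4\eta-\eps=(1-\eps)/2 .
\]
This proves~\eqref{eq:aep}. Finally, Proposition~\ref{prop:cost} shows that the recovery cost is multiplicative, that $\log c(\rho)\le\nu(\rho)$, and that $\nu^\eps$ lies between $\log c^\eps$ and $\log(4c^{\eps/2})$. Enlarging $C_\eps$ gives~\eqref{eq:main}.
\end{proof}

\begin{remark}
Lami and Regula~\cite{LR} obtained bounds that survive smoothing from \emph{tempered} witnesses, which satisfy $K(\rho)=\|K\|=1$ on one copy. Such a witness corresponds to the choice $G(z)=c^*(K)^{-z}K$ in~\eqref{eq:dual}, which gives
\begin{equation}\label{eq:temp}
V(\rho)\ge-\log c^*(K).
\end{equation}
Theorem~\ref{thm:aep} shows that letting the witness depend holomorphically on $z$ makes this method exact.
\end{remark}

The quantities $V_\theta$ with $\theta>0$ have an operational meaning of their own.

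\begin{theorem}[Exponentially small error]\label{thm:exp}
For every multiplicative cost, every state $\rho\in\cE$ and every $r>0$, with $\eps_n=e^{-nr}$,
\begin{equation}
\lim_{n\to\infty}\frac1n\log c^{\eps_n}(\rn)=R(r):=\inf_{0<\theta<1}\Big\{V_\theta(\rho)+\frac{1-\theta}\theta\,r\Big\}.
\end{equation}
For a VQMC, $\lim_n\frac1n\nu^{\eps_n}(\rn)=R(r)$, and the zero-error rate is $\lim_n\frac1n\nu(\rn)=V_1(\rho)$.
\end{theorem}

\begin{proof}
The upper bound is~\eqref{eq:ach}. For the lower bound we compare real and complex interpolation, as in~\cite{GBT}. By duality of norms,
\[
\kappa_n(y):=\min_Y\big\{\|\rn-Y\|_1+e^{-y}c(Y)\big\}=\max\big\{|K(\rn)|:\|K\|\le1,\ c^*(K)\le e^{-y}\big\}.
\]
The first expression shows that $\log\kappa_n$ is nonincreasing and $1$-Lipschitz, with $\kappa_n(0)=1$. The second shows that $\kappa_{m+n}(y+y')\ge\kappa_m(y)\kappa_n(y')$. By Fekete's lemma,
\[
\psi(y)=\lim_n\tfrac1n\log\kappa_n(ny)=\sup_n\tfrac1n\log\kappa_n(ny)
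\]
exists. It is nonincreasing and $1$-Lipschitz, with $\psi(0)=0$, and the case $m=n$ shows that it is concave. We claim that
\begin{equation}\label{eq:leg}
\theta V_\theta\le m_\theta:=\sup_{y\ge0}\{\psi(y)+\theta y\}\qquad(0<\theta<1).
\end{equation}
Let $Y_j$ attain $\kappa_n(j)$ for $j=0,1,\dots$. Since $\kappa_n(j)\le e^{nV_1-j}$, we have $Y_j\to\rn$. Also $N_\theta(Y_0)\le c(Y_0)\le1$. The difference $Y_{j+1}-Y_j$ has trace norm at most $2\kappa_n(j)$ and cost at most $4e^j\kappa_n(j)$, so
\[
N_\theta(Y_{j+1}-Y_j)\le4e^{\theta j}\kappa_n(j)\le4\min\big\{e^{nm_\theta},\,e^{nV_1-(1-\theta)j}\big\}.
\]
As $m_\theta\ge0$, summing over $j$ gives $e^{n\theta V_\theta}=N_\theta(\rn)\le O(n)\,e^{nm_\theta}$. This proves~\eqref{eq:leg}.

Now let $R>\liminf_n\frac1n\log c^{\eps_n}(\rn)$. Then $\kappa_n(n(R+r))\le2e^{-nr}$ for infinitely many $n$, so $\psi(R+r)\le-r$. Let $-\theta$ be the slope of a supporting line of $\psi$ at $R+r$. We have $0\le\theta\le1$, and $\theta\neq0$ because $\psi(0)>\psi(R+r)$. For $0<\theta'<\theta$, inequality~\eqref{eq:leg} gives
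\[
\theta'R(r)-(1-\theta')r\le\theta'V_{\theta'}\le\psi(R+r)+\theta(R+r)\le\theta R-(1-\theta)r .
\]
Letting $\theta'\to\theta$ yields $R\ge R(r)$.

The statements for VQMCs follow from~\eqref{eq:tp}, using~\eqref{eq:ach} with error $\eps_n/2$ and the identity $c(\rn)=e^{nV_1}$.
\end{proof}

\section{Quantifying non-Markovianity}\label{sec:prop}

We next show that $V$ behaves as a measure of non-Markovianity should. Let $F_{\rm rec}(\rho)$ be the largest squared fidelity between $\rho_{ABC}$ and $\cN(\rho_{AB})$ over channels $\cN_{B\to BC}$.

\begin{proposition}\label{prop:axioms}
On VQMCs, $V$ is additive under tensor products and does not increase under channels on $A$ or on $C$. Moreover,
\begin{equation}
-\log F_{\rm rec}(\rho)\le V(\rho)\le V_1(\rho)\le\nu(\rho),
\end{equation}
and $V(\rho)=0$ if and only if $\rho$ is a quantum Markov chain.
\end{proposition}

\begin{proof}
Additivity and the two upper bounds follow from Propositions~\ref{prop:cost} and~\ref{prop:basic}. A channel on $A$ commutes with a recovery map, and a channel on $C$ can be appended to it. Neither increases $\nu^\eps$, so neither increases $V$ by Theorem~\ref{thm:aep}.

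For the lower bound, write an optimal map for $\nu^{1/2}(\rn)$ as $\gamma_+\cN_+-\gamma_-\cN_-$, with channels $\cN_\pm$ and weights $\gamma_\pm\geq0$ that sum to its diamond norm~\cite[Theorem~3]{RTG}. Then $\rn\le\gamma_+\sigma+Z$, where $\sigma=\cN_+(\rho_{AB}^{\ox n})$, $Z\ge0$ and $\tr Z\le1/2$. Take a measurement that attains the fidelity of $\rn$ and $\sigma$, and let $p_i,q_i,z_i$ be its outcome weights on $\rn,\sigma,Z$. Then
\[
\sum_i\sqrt{p_iq_i}\ge\gamma_+^{-1/2}\sum_i\max\{p_i-z_i,0\}\ge\tfrac12\gamma_+^{-1/2}.
\]
Since $F_{\rm rec}(\rn)=F_{\rm rec}(\rho)^n$~\cite{BT}, we get $-n\log F_{\rm rec}(\rho)\le\nu^{1/2}(\rn)+\log4$. Divide by $n$ and take the limit. Finally, $F_{\rm rec}=1$ only on quantum Markov chains, and $\nu=0$ on them.
\end{proof}

The definition of $V$ involves a limit and an infinite-dimensional optimization. Theorem~\ref{thm:end} removes the limit, and Fourier approximation makes the optimization finite.

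\begin{theorem}[Continuity and computation]\label{thm:alg}
Let $c$ be a cost with $c\le e^\Lambda\|\cdot\|_1$ on $\cE$, where $\Lambda\ge1$. For all states $\rho,\sigma\in\cE$, with $V$ defined by this same cost,
\begin{equation}\label{eq:cont}
|V(\rho)-V(\sigma)|\le5\Lambda\,\|\rho-\sigma\|_1^{1/128}.
\end{equation}
Furthermore, given a VQMC as a matrix with rational real and imaginary parts, its asymptotic virtual non-Markovianity can be computed to additive error $\delta$ in time polynomial in the input length and $1/\delta$.
\end{theorem}

\begin{proof}
Since $0\le V\le\Lambda$, we may assume that $\eps=\|\rho-\sigma\|_1$ lies in $(0,1)$. Take $\theta=\eps^{127/128}/\Lambda$. Then $N_\theta(\rho-\sigma)\le e^{\Lambda\theta}\eps\le3\eps$ and $N_\theta(\sigma)\ge1$. By Theorem~\ref{thm:end},
\[
V(\rho)\le V_\theta(\rho)\le V_\theta(\sigma)+3\eps/\theta\le V(\sigma)+5\Lambda\eps^{1/128}.
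\]
Exchanging the states proves~\eqref{eq:cont}.

For the algorithm, let $\delta<1$ and take $\theta=(\delta/4\Lambda)^{127}/\Lambda$, so that $V_\theta-V\le\delta/2$. It remains to compute $N_\theta(\rho)$ to relative error $\theta\delta/4$. Appendix~\ref{app:sdp} does this in polynomial time with one semidefinite program.
\end{proof}

\paragraph{W states}
The generalized W states
\[
\sqrt{\alpha_0}\,\ket{001}+\sqrt{\alpha_1}\,\ket{010}+\sqrt{\alpha_2}\,\ket{100},\qquad\alpha_i>0,\quad\alpha_0+\alpha_1+\alpha_2=1,
\]
are the basic examples of VQMCs in~\cite{VQMC}. We can say exactly when a small bias reduces their overhead exponentially.

\begin{example}
A generalized W state has $\nu=V_1=\log(1+2\alpha_0/\alpha_1)$. If $\alpha_0=\alpha_2$ then $V=\nu$, and otherwise $V<\nu$. In particular, the standard W state has $V=\log3$.
\end{example}

\begin{proof}
Put $q=\alpha_0+\alpha_1$ and $\mu=\alpha_0/q$. The state vector is $\sqrt{\alpha_2}\ket1\ket{e_0}+\sqrt q\ket0\ket{e_1}$, where $\ket{e_0}=\ket{00}$ and $\ket{e_1}=\sqrt\mu\ket{01}+\sqrt{1-\mu}\ket{10}$. The blocks $\langle i|_A\rho_{AB}\ket j_A$ span all operators on $B$, so there is only one linear recovery map. It is
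\[
\sR(X)=SXS^\dagger-\frac\mu{1-\mu}\langle1|X\ket1\,\proj{e_0},\qquad S=\ketbra{e_0}0+\frac{\ketbra{e_1}1}{\sqrt{1-\mu}} .
\]
For real $\lambda$, let $D_z=\exp(\lambda z\proj{e_1}/2)$. The diamond norm of a difference of completely positive maps is at most that of their sum, and $D_{it}$ is unitary. Hence
\[
\|D_z\sR(\cdot)D_z\|_\diamond\le\max\Big\{1,\frac{e^{\lambda\re z}+\mu}{1-\mu}\Big\}.
\]
At $z=0$ the input $\proj1$ attains this bound, which gives the value of $\nu=V_1$. Apply~\eqref{eq:three} to $F(z)=D_{z-\theta}\,\rho\,D_{z-\theta}$, whose trace norm on the left edge is $\alpha_2+qe^{-\lambda\theta}$. Letting $\theta\to0$, we obtain for small $|\lambda|$
\[
V\le-\lambda q+\log\frac{e^\lambda+\mu}{1-\mu}.
\]
At $\lambda=0$ the right-hand side equals $\nu$ and has derivative $1/(1+\mu)-q$. This is nonzero when $\alpha_0\ne\alpha_2$, so in that case $V<\nu$.

If $\alpha_0=\alpha_2$, let $K=\tr[(O_A\ox O_{BC})\,\cdot\,]$ with $O_A=\proj1-\proj0$ and $O_{BC}=\proj{e_0}-\proj{e_1}$. Then $K(\rho)=\|K\|=1$ and $c^*(K)\le\|\tr_A(O_A\rho_{AB})\|_1=\alpha_1$. By~\eqref{eq:temp}, $V\ge\log(1/\alpha_1)=\nu$.
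\end{proof}

\paragraph{Erasure states}
The next example shows that $\nu$ can overestimate even the zero-error rate.

\begin{example}\label{ex:erase}
Let $A$ be uniform on $d\ge4$ classical values and let $C=A$. Independently of $A$, let $B$ be a copy of $A$ with probability $1/2$ and an erasure symbol $\perp$ otherwise. This state is a VQMC with
\[
V\le V_1\le\log2,\qquad\nu\ge\log\frac{3d-1}{d+1},\qquad I(A:C|B)=\tfrac12\log d .
\]
In particular, $\nu(\rho^{\ox8})<8\nu(\rho)$.
\end{example}

\begin{proof}
The map $X\mapsto\sum_{x=1}^d\langle x|X\ket x\,(\proj x+\proj\perp)_B\ox\proj x_C$ recovers the state and has diamond norm $2$. Suppose that $\gamma_+\cN_+-\gamma_-\cN_-$ recovers it, so that $\gamma_+-\gamma_-=1$. A channel on $B$ guesses $A$ with probability at most $(d+1)/(2d)$, whereas $C=A$ holds with certainty. Hence $\gamma_+\ge2d/(d+1)$, and $\gamma_++\gamma_-\ge(3d-1)/(d+1)\ge11/5$. By~\eqref{eq:tp}, $e^{\nu(\rho^{\ox8})}\le2^9+1<(11/5)^8$. Finally, $I(A:C|B)=H(A|B)=\frac12\log d$.
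\end{proof}

\begin{remark}
Example~\ref{ex:erase} contradicts the additivity of $\nu$ stated in~\cite[Proposition~3]{VQMC}. The dual variables $\widetilde M,\widetilde N$ in that proof need not act as the identity on the output systems, so they need not be feasible. The additive quantity is $V_1$, which equals $\nu$ whenever the linear recovery map is unique.

The two examples also show that $V$ and $I(A:C|B)$ are incomparable, in line with the one-copy findings of~\cite{LLX}. The W state has $I(A:C|B)=H(A)<\log2<V$, while erasure states have bounded $V$ and unbounded $I(A:C|B)$.
\end{remark}

\section{Quantifying entanglement}\label{sec:ent}

Squashed entanglement is additive, monogamous and asymptotically continuous~\cite{CW,KW,AF}, but computing it is NP-hard~\cite{Huang}. The logarithmic negativity~\cite{VW} is easy to compute, but is not asymptotically continuous. The regularized relative entropy with respect to states with positive partial transpose (PPT) was recently shown to be additive and strongly superadditive~\cite{APS}. Our results give a measure that combines the three properties of squashed entanglement above with efficient computation.

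Let $\Gamma$ be the partial transpose on $B$, and let $d=\min\{d_A,d_B\}\geq 2$. Transposition in dimension $d$ has diamond norm $d$, so $\|X\|_1\le d\|X^\Gamma\|_1\le d^2\|X\|_1$. Thus $c(X)=d^n\|X^\Gamma\|_1$ on $n$ copies is a multiplicative cost. The dual norm of $\tr(O\,\cdot)$ is $d^{-n}\|O^\Gamma\|_\infty$. Define $E_\Gamma=V-\log d$ for this cost. By Theorem~\ref{thm:aep}, for every $0<\eps<1$,
\begin{equation}\label{eq:EG}
E_\Gamma(A:B)_\rho=\lim_{n\to\infty}\frac1n\log\min\big\{\|X^\Gamma\|_1:\|X-\rn\|_1\le\eps\big\},
\end{equation}
where $X$ need not be positive. In particular, $E_\Gamma$ does not depend on the factor used to normalize the cost. A PPT channel is a channel $\cN$ for which $\Gamma\circ\cN\circ\Gamma$ is also a channel. All local operations with classical communication are of this kind.

\begin{theorem}
On finite-dimensional bipartite states, $E_\Gamma$ has the following properties.
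\begin{enumerate}
\item It does not increase under PPT channels, equals $\log d$ on a maximally entangled state of rank $d$, and vanishes exactly on PPT states.
\item It is additive, and $E_\Gamma(A:BC)\ge E_\Gamma(A:B)+E_\Gamma(A:C)$ for every tripartite state.
\item $|E_\Gamma(\rho)-E_\Gamma(\sigma)|\le10\,\|\rho-\sigma\|_1^{1/128}\log d$.
\item For rational inputs, it can be computed to additive error $\delta$ in time polynomial in the input length and $1/\delta$.
\end{enumerate}
\end{theorem}

\begin{proof}
Items 3 and 4 follow from Theorem~\ref{thm:alg}, its proof and Appendix~\ref{app:sdp}, with $\Lambda=2\log d$. Additivity is Proposition~\ref{prop:basic}.

For monogamy, apply Proposition~\ref{prop:test} to $\rho_{AB}$ and $\rho_{AC}$ with $\eta=10^{-3}$. It gives contractions $O_1$ on $A^nB^n$ and $O_2$ on $A^nC^n$ with $\re\tr O_j\rn\ge1-4\eta$ and
\[
\|O_1^{T_B}\|_\infty\le e^{-nE_\Gamma(A:B)+o(n)},\qquad\|O_2^{T_C}\|_\infty\le e^{-nE_\Gamma(A:C)+o(n)}.
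\]
We have $\|(O_j-I)\sqrt{\rn}\|_2^2\le8\eta$, so $|\tr O_1O_2\rn-1|\le2\sqrt{8\eta}<1/4$. The two operators overlap only on $A^n$, so $(O_1O_2)^{T_{BC}}=O_1^{T_B}O_2^{T_C}$. Every $X$ with $\|X-\rn\|_1\le1/2$ therefore satisfies
\[
\tfrac14\le|\tr O_1O_2X|\le\|O_1^{T_B}\|_\infty\|O_2^{T_C}\|_\infty\|X^{T_{BC}}\|_1 ,
\]
and monogamy follows from~\eqref{eq:EG}.

For item 1, a PPT channel contracts both norms in~\eqref{eq:EG}. The choice $X=\rn$ and the bound $\|X^\Gamma\|_1\ge|\tr X|$ give $0\le E_\Gamma\le\log\|\rho^\Gamma\|_1$, so $E_\Gamma$ vanishes on PPT states. A maximally entangled state $\Phi$ has $\|\Phi^\Gamma\|_1=d$ and $\|\Phi^\Gamma\|_\infty=1/d$, so~\eqref{eq:temp} with $K=\tr(\Phi\,\cdot)$ gives $E_\Gamma(\Phi)=\log d$. If $\rho$ is not PPT, then PPT channels turn sufficiently many copies of it into an arbitrarily good approximation of a Bell pair~\cite{EVWW}. Additivity, monotonicity and item 3 then force $E_\Gamma(\rho)>0$.
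\end{proof}

\section{Discussions}

For virtual quantum Markov chains, the many-copy cost of recovery is governed by one additive family. The limit $V$ is the rate at every fixed bias in $(0,1)$, the values $V_\theta$ give the rate at exponentially small bias, and $V_1$ is the rate of exact recovery. These play the roles of the Shannon, R\'enyi and Hartley entropies in data compression. In this operational sense they supply the entropic characterization asked for in~\cite{VQMC}. We do not obtain an expression for $V$ in terms of von Neumann entropies.

Several questions remain. We have not optimized the exponent $1/127$, and its size makes our worst-case running time impractical. It is natural to ask whether the correction in~\eqref{eq:main} can be reduced to order $\sqrt n$. We have also not shown continuity of $V$ when the marginal $\rho_{AB}$, and hence the cost, is varied. Finally, it would be useful to know how much of the theory survives for quasiprobability costs whose dual norm is not multiplicative.

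\appendix
\section{SDP for the interpolated overhead}\label{app:sdp}

Let $c\le e^\Lambda\|\cdot\|_1$ with $\Lambda\ge1$, and let $0<\theta\le1/(2\Lambda)$ and $0<\tau\le1/10$. Put
\[
T=1/\tau,\qquad\Omega=1/(\theta\tau),\qquad D=\lceil\Omega T\rceil,\qquad m=\lceil D/\tau\rceil .
\]
For $X=(X_j)_{|j|\le D}$ with $X_j\in\cE$, let $F_X(z)=\sum_jX_je^{2\pi j(z-\theta)/T}$. Consider the program
\begin{equation}\label{eq:sdp}
\begin{aligned}
\mathrm{opt}=\min_{X,u}\quad&u+2\|\rho-F_X(\theta)\|_1\\
\text{s.t.}\quad&\|F_X(ilT/m)\|_1\le u,\quad c\big(F_X(1+ilT/m)\big)\le u\qquad(l=1,\dots,m).
\end{aligned}
\end{equation}
The use of periodic functions in complex interpolation goes back to Cwikel~\cite{Cw}. We need the following quantitative form.

\begin{proposition}
With an absolute implied constant, $\mathrm{opt}=(1+O(\tau))\,N_\theta(\rho)$.
\end{proposition}

\begin{proof}
For `$\ge$': on each edge, $F_X$ is a trigonometric polynomial of degree at most $D$ and period $T$. Bernstein's inequality, applied to each scalar functional, bounds the norm of its derivative by $2\pi D/T$ times its supremum norm. Modulo the period, every point is within $T/(2m)$ of the grid. Both edge suprema are therefore at most $u/(1-\pi\tau)$. Since $N_\theta\le e^{\Lambda\theta}\|\cdot\|_1\le2\|\cdot\|_1$, we get $N_\theta(\rho)\le\mathrm{opt}/(1-\pi\tau)$.

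For `$\le$': take an admissible $F$ with $F(\theta)=\rho$ and both edge suprema at most $\lambda=(1+\tau)N_\theta(\rho)$. Cauchy's estimate gives $\|F'(\theta+it)\|_1\le\lambda/\theta$. Let $\phi$ be the probability density proportional to $(\sin(\Omega t/4)/t)^4$. Its Fourier transform is supported in $[-\Omega,\Omega]$, and its first absolute moment is $O(1/\Omega)$. The function
\[
F^{(1)}(z)=\int F(z+it)\,\phi(t)\,dt
\]
obeys the same edge bounds as $F$, and $\|F^{(1)}(\theta)-\rho\|_1=O(\lambda\tau)$. Now periodize it:
\[
F^{(2)}(z)=\sum_{k\in\mathbb Z}\chi(z-\theta+ikT)\,F^{(1)}(z+ikT),\qquad\chi(z)=\Big(\frac{\sinh(\pi z/T)}{\pi z/T}\Big)^2 .
\]
Since $\chi(ikT)=\delta_{k0}$, we have $F^{(2)}(\theta)=F^{(1)}(\theta)$. The identities
\[
|\sinh\pi(a+ib)|^2=\frac{\cosh2\pi a-\cos2\pi b}2,\qquad
\sum_k\frac1{a^2+(b+k)^2}=\frac{\pi\sinh2\pi a}{a(\cosh2\pi a-\cos2\pi b)}
\]
show that for $|y|\le1$,
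\[
\sum_k|\chi(y+it+ikT)|=\frac{\sinh(2\pi y/T)}{2\pi y/T}=1+O(\tau^2).
\]
The edge suprema of $F^{(2)}$ are thus at most $(1+O(\tau^2))\lambda$. Its Fourier coefficients on the line $\re z=\theta$ are, up to the factor $1/T$, samples of the Fourier transform of $\chi(it)F^{(1)}(\theta+it)$ at the frequencies $2\pi j/T$. That transform vanishes beyond $\Omega+2\pi/T$, so $F^{(2)}=F_X$ for some $X$. This gives a feasible point of value $(1+O(\tau))N_\theta(\rho)$.
\end{proof}

For the recovery cost, the constraint $c(Y)\le u$ asks for a linear map $\sR$ with $\sR(\rho_{AB})=Y$ and $\|\sR\|_\diamond\le u$, which is a semidefinite constraint~\cite{Wat}. For the cost in Sec.~\ref{sec:ent}, it is a trace-norm constraint. In both cases~\eqref{eq:sdp} is a semidefinite program of size polynomial in the dimensions, $1/\theta$ and $1/\tau$. Theorem~\ref{thm:alg} uses it with $\tau$ a small constant multiple of $\theta\delta$.

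It remains to bound the bit complexity. Let $b$ be the input length. The linear map $\sR\mapsto\sR(\rho_{AB})$ has a rational matrix of bit size polynomial in $b$, so its nonzero singular values are at least $2^{-\mathrm{poly}(b)}$. We may therefore take $\Lambda=\mathrm{poly}(b)$. After eliminating $u$, the program minimizes a convex function of $X$ with Lipschitz constant $2^{\mathrm{poly}(b,1/\delta)}$. Its minimizers satisfy $\|X_j\|_1\le\sup_t\|F_X(\theta+it)\|_1=O(1)$. Evaluating it requires trace norms and values of $c$. For the recovery cost, each value of $c$ is the minimum of the diamond norm over an affine space, attained in a ball of radius $2^{\mathrm{poly}(b,1/\delta)}$. The ellipsoid method~\cite{GLS} therefore solves both the inner and the outer problem to the required accuracy in time $\mathrm{poly}(b,1/\delta)$.

\end{document}
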